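# On a Short Proof of the Lower Bound for General Function Approximation in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main lower bound of Mao, Zhang, Wang and Li (2024) for offline reinforcement learning (RL). It states that realizing the value function and dynamics of one optimal policy does not suffice for learning, even under very strong data coverage. We give a short, elementary proof of the full theorem. It rests on two choices: (1) the hard family contains its own average, and in every other member it is optimal to quit at once, which makes the realizability conditions immediate; and (2) the hidden labels are independent, so the averaged likelihood of a collision-free dataset factorizes exactly. The only probabilistic estimate is a union bound.

## 1 INTRODUCTION

*Offline RL* asks for a good policy given a fixed dataset. With general function approximation, guarantees usually need *completeness-type* assumptions, under which a function class captures a target for every candidate policy or value function. *Realizability-type* assumptions concern a single target and are much milder.

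Mao et al. (2024, Theorem 1) show that realizability for a single optimal policy is insufficient, even with two candidate policies and coverage of the kind used by Xie & Jiang (2021). Their proof is the only one we know of. It builds two mirrored families of MDPs, tabulates their value functions, and compares each family with an auxiliary MDP through a $\chi^2$ computation and a hypergeometric tail bound. How much of this does the theorem need?

This paper contributes the following:

1. (Section 3) We describe a one-sided hard family in which the function assumptions hold by inspection.
2. (Section 4) We recover the theorem with all its conditions and its constant $\gamma^2/8$. The complete proof, in Appendices A.1–A.4, uses no outside result.
3. (Section 4.1) We recover its three corollaries, and show that the data need not cover unreachable states.

## 2 PRELIMINARIES AND RELATED WORKS

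### 2.1 MARKOV DECISION PROCESSES (MDPS)

We work with finite MDPs $M=(\mathcal S,\mathcal A,P_M,R,\mu_0,\gamma)$ with deterministic rewards. For a policy $\pi$, write $J_M(\pi)=\mathbb E[\sum_{t\ge0}\gamma^tr_t]$ for its return from $s_0\sim\mu_0$, and $Q_{M,\pi}$ for its state-action value function. Let $J_M^\star=\max_\pi J_M(\pi)$. The induced distribution of $\pi$ and, for stationary $\pi$, its state transition kernel are

$$d_{M,\pi}(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a),\qquad P_{M,\pi}(s'\mid s)=\sum_a\pi(a\mid s)P_M(s'\mid s,a).$$

We write $[n]=\{1,\dots,n\}$, and $\delta_s$ for the point mass at $s$.

### 2.2 OFFLINE POLICY LEARNING

A dataset $\mathcal D$ holds $N$ independent samples $(s,a,r,s')$, where $(s,a)\sim d^{\mathcal D}$, $r=R(s,a)$ and $s'\sim P_M(\cdot\mid s,a)$. We factor $d^{\mathcal D}(s,a)=\mu^{\mathcal D}(s)\pi_b(a\mid s)$. A learner may be randomized and may output any policy $\widehat\pi$. The symbol $\mathbb E_M$ denotes expectation over the data from $M$ and the learner's randomness.

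### 2.3 LOWER BOUNDS IN OFFLINE RL

Foster et al. (2022) show that realizability and concentrability are insufficient, by hiding a planted subset in a large intermediate layer. Mao et al. (2024) adapt their $\chi^2$ analysis. We take the planted layer and the safe initial action from Foster et al. From Mao et al. we take the idea of a comparator policy that declines a reward, so that its value function ignores the planted subset.

Arguments based on the absence of repeated observations are classical in distribution testing (Goldreich & Ron, 2000), as is the use of an independent hidden choice in each small block (Paninski, 2008). They also appear in offline RL. Jia et al. (2024) exploit the rarity of repeated states for policy evaluation. Under partial coverage, Liu et al. (2026) restrict to datasets without repeats and count the hidden partitions consistent with each. Their argument is the closest to our Lemma 1, where independence replaces the counting. Xi & Xie (2026) use an independent hidden parameter at each state and a KL bound to study horizon dependence.

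We therefore claim no novelty for the collision principle. Inserting it into the proof of Mao et al. would shorten the divergence estimate, but would keep the mirrored families and their value tables. Our contribution is the family described next, which removes those too.

## 3 ON THE CHOICE OF THE HARD FAMILY

The function assumptions constrain only one comparator policy in each MDP. They are trivial to satisfy in two situations.

**A comparator that serves one MDP** If $\pi_1$ is the comparator in just one MDP $\widetilde M$, we can give the learner its true value function and the true kernel of $\widetilde M$.

**A comparator that quits** Suppose $\pi_0$ always moves to a zero-reward sink, and is paid only at an initial state that is never re-entered. Then its value function is $R$ and its state transition kernel is constant, whatever the other action does.

Our family combines the two. It contains planted MDPs in which quitting is optimal, and their average $\widetilde M$, in which continuing is optimal. The averaged kernel serves at once as a member of the family, as the partially accurate model given to the learner, and as the reference law in the analysis.

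## 4 THE LOWER BOUND UNDER STRONG DATA ASSUMPTIONS

**Theorem 1** (Mao et al., 2024, Theorem 1). *Fix $N\ge1$ and $\gamma\in[0,1)$. One can choose a finite family $\mathcal M$ of MDPs sharing $\mathcal S,\mathcal A,\mu_0,\gamma$, together with a reward function $R$, a kernel $\widetilde P$, a data distribution $d^{\mathcal D}$, and classes $\Pi$, $\mathcal Q$, $\mathcal P_{\mathcal S}$ of policies, value functions and state transition kernels, so that:*

1. *$\|d_{M,\pi}/d^{\mathcal D}\|_\infty\le16$ for each $M\in\mathcal M$ and each policy $\pi$, stationary or not;*
2. *$\pi_b(a\mid s)\ge1/2$ for all $s,a$;*
3. *$P_M(s'\mid s,a)/\mu^{\mathcal D}(s')\le8$ for all $M,s,a,s'$;*
4. *$|\mathcal A|=|\mathcal Q|=|\mathcal P_{\mathcal S}|=|\Pi|=2$;*
5. *every $M\in\mathcal M$ has reward function $R$;*
6. *some map $\xi:\mathcal M\to\Pi$ satisfies, for every $M\in\mathcal M$:*
   - *$Q_{M,\xi(M)}\in\mathcal Q$;*
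   - *one member of $\mathcal P_{\mathcal S}$ agrees with $P_{M,\xi(M)}$ at every state reachable by any policy, stationary or not;*
   - *$\widetilde P$ agrees with $P_M$ on the support of $d_{M,\xi(M)}$.*

*In addition, $J_M(\xi(M))=J_M^\star$ throughout $\mathcal M$, and every learner given $\mathcal S,\mathcal A,R,\mu_0,\gamma,d^{\mathcal D},\Pi,\mathcal Q,\widetilde P,\mathcal P_{\mathcal S}$ and a dataset of size $N$ has*

$$\max_{M\in\mathcal M}\Big(J_M(\xi(M))-\mathbb E_M\big[J_M(\widehat\pi)\big]\Big)\ge\frac{\gamma^2}{8}.$$

**Remark 1.** Our proof gives slightly more. The constants 16 and 8 become 12 and 6, and $P_{M,\xi(M)}$ belongs to $\mathcal P_{\mathcal S}$ exactly. There are $6N^2+3$ states, whereas the original proof uses order $N^3$. As in the original, all rewards and values lie in $[0,1]$. Remark 2 also recovers its per-step normalization $R\le1-\gamma$.

The proofs for this section are in Appendix A.

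### 4.1 CONSEQUENCES OF THEOREM 1

The first corollary contains Corollaries 1–3 of Mao et al. Following them, call a function on $\mathcal S$ or $\mathcal S\times\mathcal A$ *$\pi$-related* if its value at each entry is determined by the law of the trajectory that starts there and then follows $\pi$.

**Corollary 1.** *Consider as a target either the density ratio $d_{M,\xi(M)}/d^{\mathcal D}$ or any $\xi(M)$-related function. Theorem 1 still holds if the learner also receives a class of at most two functions that realizes this target in every $M\in\mathcal M$. The realization is exact for the density ratio and for functions on $\mathcal S$. For other functions on $\mathcal S\times\mathcal A$, it holds on the support of $d_{M,\xi(M)}$.*

Mao et al. (Section 5.2) name coverage of unreachable states as the main drawback of their theorem. A small perturbation of our family avoids it.

**Corollary 2.** *Theorem 1 holds with the further property that, in every $M\in\mathcal M$, one policy in $\Pi$ visits each state $s$ with probability at least $\mu^{\mathcal D}(s)/16>0$.*

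### 4.2 LIMITATION OF THE LOWER BOUND

As in the original theorem, the data are independent transitions. Complete trajectories would make our instances easy. We do not treat the separate partial-coverage result, Theorem 2, of Mao et al.

## 5 CONCLUSION

The lower bound of Mao et al. comes down to one decision: quit or continue. Realizability for the quitting policy says nothing about continuing. Until two samples meet in the same block, the data cannot reveal whether continuing pays.

## A PROOFS OF SECTION 4

### A.1 MDP STRUCTURES

**States and actions** Put $n=2N^2$ and $c=\gamma^2/3$. Let

$$\mathcal S=\{\mathfrak s,X,Y\}\cup([n]\times[3]),\qquad\mathcal A=\{0,1\},\qquad\mu_0=\delta_{\mathfrak s}.$$

We call $\{i\}\times[3]$ *block* $i$. Action 0 means "quit" and action 1 means "continue".

**Transition kernels** A vector $\sigma\in[3]^n$ marks one dead end $(i,\sigma_i)$ in each block. Define

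$$P_\sigma(\cdot\mid s,a)=\begin{cases}\mathrm{Unif}\{(i,\sigma_i):i\in[n]\}&\text{if }s=\mathfrak s,\ a=1,\\ \delta_X&\text{if }s=(i,j),\ j\ne\sigma_i,\ a=1,\\ \delta_Y&\text{otherwise.}\end{cases}$$

Let $\mathbb E_\sigma$ average over uniform $\sigma\in[3]^n$, and set $\widetilde P=\mathbb E_\sigma P_\sigma$. Under $\widetilde P$, action 1 leads from $\mathfrak s$ to a uniform block state, and from there to $X$ with probability $2/3$.

**Reward** Let $R(\mathfrak s,0)=c$, $R(X,1)=1$, and $R=0$ elsewhere.

Let $M_\sigma$ and $\widetilde M$ be the MDPs with reward $R$ and kernels $P_\sigma$ and $\widetilde P$. The family $\mathcal M=\{\widetilde M\}\cup\{M_\sigma:\sigma\in[3]^n\}$ satisfies Condition 5.

### A.2 FUNCTION CLASSES AND DATA DISTRIBUTION

**Function classes (Conditions 4 and 6)** Let $\pi_a$ always play action $a$. Set $\xi(\widetilde M)=\pi_1$, $\xi(M_\sigma)=\pi_0$, and

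$$\Pi=\{\pi_0,\pi_1\},\qquad\mathcal Q=\{R,\ Q_{\widetilde M,\pi_1}\},\qquad\mathcal P_{\mathcal S}=\{P_{\widetilde M,\pi_0},\ P_{\widetilde M,\pi_1}\}.$$

Each class has two elements, except that the members of $\mathcal Q$ coincide when $\gamma=0$. In that case add the zero function to $\mathcal Q$.

For $\widetilde M$, Condition 6 holds by definition. For $M_\sigma$, the policy $\pi_0$ is paid only at $\mathfrak s$, and no transition enters $\mathfrak s$. Hence $Q_{M_\sigma,\pi_0}=R$. The other two requirements hold because $P_\sigma(\cdot\mid s,0)=\delta_Y=\widetilde P(\cdot\mid s,0)$ for every $s$.

**Data distribution (Conditions 1–3)** Let $\pi_b\equiv1/2$. Let $\mu^{\mathcal D}$ give mass $1/6$ to each of $\mathfrak s,X,Y$ and mass $1/(6n)$ to each block state. No transition gives a block state probability above $1/n$, so

$$P_M(\cdot\mid s,a)\le6\mu^{\mathcal D}\quad\text{for all }M,s,a,\qquad\text{and}\qquad\mu_0\le6\mu^{\mathcal D}.$$

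Under any policy, the law of each $s_t$ is therefore at most $6\mu^{\mathcal D}$. Thus $d_{M,\pi}(s,a)\le6\mu^{\mathcal D}(s)=12\,d^{\mathcal D}(s,a)$.

### A.3 PROOF OF THEOREM 1

**Returns** Suppose $\pi$ continues at the first step with probability $p$. In $M_\sigma$, continuing leads to a dead end and then to $Y$, and earns nothing. In $\widetilde M$, it earns at most $\frac23\gamma^2=2c$ in expectation, with equality for $\pi_1$. So

$$J_{M_\sigma}(\pi)=c(1-p),\qquad J_{\widetilde M}(\pi)\le c(1+p).\tag{1}$$

In particular, $\xi(M)$ is optimal in every $M$, with return $c$ in $M_\sigma$ and $2c$ in $\widetilde M$.

**From learning to testing** The next lemma, proved in Appendix A.4, says that a learner who continues in $\widetilde M$ must also continue in a random $M_\sigma$.

**Lemma 1.** *Every function $f$ from datasets of size $N$ to $[0,1]$ satisfies*

$$\mathbb E_\sigma\mathbb E_{M_\sigma}[f]\ge\mathbb E_{\widetilde M}[f]-\frac{N^2}{2n}.$$

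Let $f(\mathcal D)$ be the probability that the learner's policy continues at the first step, averaged over the learner's randomness. All inputs other than $\mathcal D$ are the same throughout $\mathcal M$, so the function $f$ does not depend on $M$. Write $\Delta(M)=J_M(\xi(M))-\mathbb E_M[J_M(\widehat\pi)]$. Since $N^2/(2n)=1/4$, Eqn. (1) and Lemma 1 give

$$2\max_{M\in\mathcal M}\Delta(M)\ \ge\ \Delta(\widetilde M)+\mathbb E_\sigma\Delta(M_\sigma)\ \ge\ c\Big(1-\mathbb E_{\widetilde M}[f]+\mathbb E_\sigma\mathbb E_{M_\sigma}[f]\Big)\ \ge\ \frac{3c}{4}=\frac{\gamma^2}{4}.\tag{2}$$

Dividing by 2 proves the theorem. $\square$

### A.4 PROOF OF LEMMA 1

Let $p_\sigma(z)$ and $\widetilde p(z)$ be the probabilities of a single sample $z=(s,a,r,s')$ in $M_\sigma$ and $\widetilde M$. By the definition of $\widetilde P$, we have $\widetilde p(z)=\mathbb E_\sigma p_\sigma(z)$. We need only consider samples with $\widetilde p(z)>0$.

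Say that $z$ *touches* a block if $s$ or $s'$ lies in it. No transition joins two block states, so $z$ touches at most one block. By the definition of $P_\sigma$, if $z$ touches block $i$, then $p_\sigma(z)$ depends on $\sigma$ only through $\sigma_i$. If $z$ touches no block, then $p_\sigma(z)$ does not depend on $\sigma$.

Let $G$ be the set of datasets $(z_1,\dots,z_N)$ in which no two samples touch the same block. The coordinates of $\sigma$ are independent, so every fixed dataset in $G$ satisfies

$$\mathbb E_\sigma\prod_{k=1}^Np_\sigma(z_k)=\prod_{k=1}^N\widetilde p(z_k).$$

Multiply by $f$ and sum over $G$. As $0\le f\le1$, we obtain

$$\mathbb E_\sigma\mathbb E_{M_\sigma}[f]\ \ge\ \mathbb E_{\widetilde M}[f\,\mathbf 1_G]\ \ge\ \mathbb E_{\widetilde M}[f]-\mathbb P_{\widetilde M}(\mathcal D\notin G).$$

In $\widetilde M$ the blocks are symmetric, so a sample touches any given block with probability at most $1/n$. Two independent samples thus touch a common block with probability at most $1/n$. A union bound over pairs gives $\mathbb P_{\widetilde M}(\mathcal D\notin G)\le\binom N2/n\le N^2/(2n)$. $\square$

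### A.5 PROOF OF THE COROLLARIES

*Proof of Corollary 1.* Let the class consist of the targets of $\pi_0$ and $\pi_1$, both computed in $\widetilde M$. It does not depend on the true MDP, so Eqn. (2) is unaffected.

For every $M\in\mathcal M$, the kernels $P_M$ and $\widetilde P$ agree at all pairs $(s,a)$ in which $a$ is the action of $\xi(M)$. Hence the trajectory of $\xi(M)$ has the same law in $M$ and $\widetilde M$, whether it starts from $\mu_0$, from any state, or from any such pair. These pairs include the support of $d_{M,\xi(M)}$, which gives all the claimed realizations. $\square$

*Proof of Corollary 2.* Take $n=4N^2$ and $\epsilon=1/32$, and replace each $P_\sigma$ by $(1-\epsilon)P_\sigma+\epsilon\widetilde P$. The average kernel is still $\widetilde P$, and Appendices A.2 and A.4 apply unchanged.

In every MDP, $\pi_1$ visits $\mathfrak s$ and $Y$ surely, each block state with probability at least $\epsilon/(3n)$, and $X$ with probability at least $2\epsilon/3$. Each of these is at least $1/16$ of that state's mass under $\mu^{\mathcal D}$.

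In the new $M_\sigma$, continuing reaches $X$ with probability at most $\frac23\big(\epsilon+(1-\epsilon)\epsilon\big)\le\frac43\epsilon$. Thus $J_{M_\sigma}(\pi)\le c(1-p+4\epsilon p)$, and $\pi_0$ remains optimal. The argument for Eqn. (2) now gives

$$2\max_{M\in\mathcal M}\Delta(M)\ge c\Big(1-\frac{N^2}{2n}-4\epsilon\Big)=\frac{3c}{4}.\qquad\square$$

**Remark 2** (Reward normalization). To obtain Theorem 1 with $R\le1-\gamma$, pay both rewards in installments. Let $(X,1)$ pay $1-\gamma$ and stay at $X$. Let $(\mathfrak s,0)$ pay nothing and lead to a new absorbing state $W$, where both actions pay $\gamma(1-\gamma)/3$. Give each of $\mathfrak s,W,X,Y$ data mass $1/8$.

The coverage constants become 16 and 8. All kernels still agree on action 0, and $Q_{M_\sigma,\pi_0}(s,a)=R(s,a)+c\,\widetilde P(W\mid s,a)$ for every $\sigma$. This function replaces $R$ in $\mathcal Q$. Eqns. (1) and (2) and Lemma 1 are unchanged.
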